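# A Square-Root Law for Warm Starts in Cutting Plane Methods with Multiple Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unit cube of $\mathbb R^m$ is cut by $K$ successive batches of linear inequalities, and a strictly feasible point is required after each batch. The batches may be chosen adaptively, and the cuts may have any depth. Suppose that a bound $N$ on the total number of inequalities is known and that the last polytope contains a ball of radius $\epsilon$. For $K\le m$, we give a deterministic algorithm that serves all $K$ rounds in $O(\sqrt{mK}\,\log(N/\epsilon)\log^{3/2}N)$ Newton-type steps, each with the arithmetic cost of a dense interior-point iteration. Up to logarithmic factors, $K$ nested problems therefore cost $\sqrt K$ times the Lee–Sidford bound for one. Earlier bounds were linear in the number of cuts, or of order $\min\{K\sqrt m,m\}$. The new bound is nearly optimal among algorithms that have polynomial memory and read the inequalities in passes. For $K\le m$ and any fixed $\nu>0$, they need $m^{-\nu}\sqrt{mK}$ passes on instances with $N$ and $1/\epsilon$ polynomial in $m$.

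**Keywords:** Convex feasibility problem, multiple cuts, warm start, column generation, potential function.

**AMS subject classification:** 90C05, 90C25, 90C51, 90C60.

## 1 Introduction

We consider the following problem. Let $\Omega^0=[0,1]^m$, where $m\ge2$. In round $k=1,\dots,K$ we receive a finite batch $J_k$ of cuts $a_j^Ty\le c_j$, with $a_j\ne0$. We must then report an interior point $y^k$ of
$$\Omega^k=\{y\in\Omega^{k-1}:\ a_j^Ty\le c_j,\ j\in J_k\}.$$
A batch may depend on all earlier answers. We assume that $\Omega^K$ contains a ball of radius $\epsilon<1/2$. We also assume that the total number of inequalities, counting the $2m$ bounds, is less than a known number $N$. Put $L=\log(N/\epsilon)$. The notation $\tilde O$ hides powers of $\log N$.

This is the task of the master program in a cutting plane or column generation method with multiple cuts. There, $J_k$ is the answer of a separation oracle at $y^{k-1}$. Large batches are used in the hope that the number $K$ of oracle calls will be far below the dimension. Their price is that the old center violates many constraints at once, and one would like to know how much an interior-point method can still gain from its earlier work.

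Ye [16] analyzed the analytic center method with at most $\eta\le m$ central cuts per round. Using the restart of Mitchell and Todd [10] and a telescoping potential, he showed that the total number of Newton steps is of the order of his bound on the total number of cuts, about $\eta^2m^2/\epsilon^2$. Goffin and Vial [5] recovered the center in $O(\eta\log(\eta+1))$ steps after $\eta$ central cuts, given the solution of an auxiliary problem in $\eta$ variables. Deep cuts are handled in practice by restarting from a well-centered point [6]. The guarantees for such warm starts depend on the size of the change in the data [7, 17].

For unrestricted batches, the best bounds known to us come from two generic strategies. Solving each round from scratch by the method of Lee and Sidford [8] takes $\tilde O(K\sqrt m\,L)$ steps. Feeding the stored cuts one at a time to Vaidya's method [15] takes $\tilde O(mL)$ steps, in addition to one scan per round.

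We prove that, for $K\le m$,
$$O\big(\sqrt{mK}\;L\,\log^{3/2}N\big)$$
steps suffice in total. Apart from logarithmic factors, this improves on the better of the two strategies by $\min\{\sqrt K,\sqrt{m/K}\}$, which is $m^{1/4}$ when $K=\sqrt m$. The number of cuts enters only through its logarithm, and their depth does not enter at all. For every $K$, the same algorithm takes $\tilde O(m\log(1/\epsilon)+K)$ steps. It needs to know neither $K$ nor $\epsilon$.

We also prove that $\sqrt{mK}$ is the right order, up to a factor $m^\nu$, for algorithms that have polynomial memory and read the inequalities in passes. This lower bound is for $K\le m$ and $\epsilon=1/(64m)$, and it uses polynomially large batches that do not fit in memory.

A step of our algorithm forms one weighted normal matrix and multiplies a few square matrices. It costs $O(Nm^2)$ operations, as a dense Newton step does. We count steps, and make no claim about the best sequential running time. The point that we maintain is a weighted center, not the classical analytic center.

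Several ingredients are borrowed. Our potential is a smoothed form of the inscribed-ellipsoid volume of Tarasov, Khachiyan and Erlikh [14]. Minimizing it over its matrix argument gives the Lewis weight barrier of [8]. Charging the steps to a telescoping potential is the idea of [16]; a related amortization for incremental flows appears in [2]. The Cauchy–Schwarz estimate for the length of a central path comes from Nesterov and Nemirovski [11], see also [3]. Communication problems were used for pass lower bounds on two-dimensional linear programs in [1]. The only result that we use without proof, apart from textbook facts, is the pointer chasing bound of [9].

Section 2 studies the potential and states the algorithm. Section 3 bounds the total change of the potential and the number of oracle calls. Section 4 shows that a batch can be absorbed in a number of steps governed by the *square root* of the change that it causes, and derives the main theorem. Section 5 contains the lower bound.

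## 2 An ellipsoidal potential

Consider at most $N$ inequalities $a_j^Tx\le c_j$ in $\mathbb R^n$, with $a_j\neq 0$, and a vector $b\in\mathbb R^n$. Write $\|a\|_M=\sqrt{a^TMa}$, and fix
$$q=\lceil\log_2(2N)\rceil\ge4,\qquad \rho=\frac1{100q},\qquad\gamma=\frac1{11q},\qquad\delta=\frac1{1000}.$$
A *pair* $\xi=(x,M)$ consists of a point with slacks $s_j=c_j-a_j^Tx>0$ and a positive definite matrix $M$. Define
$$v_j=\frac{M^{1/2}a_j}{s_j},\qquad w_j=\|v_j\|^{2q},\qquad \Phi(\xi)=b^Tx-\log\det M+\frac1q\sum_jw_j .$$
These quantities do not change when an inequality is rescaled. The gradient of $\Phi$ is $(g,\,G-M^{-1})$, where
$$g=b+2\sum_j\frac{w_j}{s_j}a_j,\qquad G=\sum_j\frac{w_j}{\|a_j\|_M^2}a_ja_j^T .$$
We measure a direction $h=(d,U)$, with $U$ symmetric, by
$$\|h\|_\xi^2=\|d\|_{M^{-1}}^2+\|M^{-1/2}UM^{-1/2}\|_F^2 .$$
The dual norm of the gradient is then $\lambda(\xi)$, where
$$\lambda(\xi)^2=\|g\|_M^2+\|\hat G-I\|_F^2,\qquad \hat G=M^{1/2}GM^{1/2}=\sum_j\|v_j\|^{2q-2}v_jv_j^T. \tag{2.1}$$
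A pair is a *center* if $\lambda=0$, an *approximate center* if $\lambda\le\delta$, and *regular* if $\frac78I\preceq\hat G\preceq\frac98I$.

**Lemma 2.1** *At a regular pair, $\sum_jw_j\le9n/8$, $\|v_j\|\le1.02$ for all $j$, and $\sum_jw_jv_jv_j^T\succeq\frac3{16}I$. Moreover,*
$$\tfrac1{10}\|h\|_\xi^2\le\nabla^2\Phi(\xi)[h,h]\le10q\,\|h\|_\xi^2 .$$

Proof. Let $u_j=v_j/\|v_j\|$, so that $\hat G=\sum_jw_ju_ju_j^T$. Taking the trace gives the first claim, and $w_j\le9/8$ gives the second. The terms with $w_j<1/(2N)$ contribute at most $I/2$ to $\hat G$. All other terms have $\|v_j\|^2=w_j^{1/q}\ge1/2$. This gives the third claim.

Put $\hat d=M^{-1/2}d$, $X=M^{-1/2}UM^{-1/2}$, $r_j=v_j^T\hat d$ and $\beta_j=u_j^TXu_j$. Differentiating twice,
$$\nabla^2\Phi(\xi)[h,h]=\|X\|_F^2+\sum_jw_j\big(q(\beta_j+2r_j)^2-\beta_j^2+2r_j^2\big).$$
The expression in parentheses is at least $4\beta_jr_j+6r_j^2\ge r_j^2-\frac45\beta_j^2$, and at most $2q\beta_j^2+(8q+2)r_j^2$. Since $\beta_j^2\le u_j^TX^2u_j$, we have
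$$\sum_jw_j\beta_j^2\le\tfrac98\|X\|_F^2,\qquad \tfrac3{16}\|\hat d\|^2\le\sum_jw_jr_j^2\le1.171\|\hat d\|^2 .$$
Both bounds on the Hessian follow. □

**Lemma 2.2** *If $\lambda(\xi)\le1/25$ and $\|h\|_\xi\le\rho$, then $\xi+h$ is a regular pair, and for every direction $h'$,*
$$\tfrac1{11}\|h'\|_\xi^2\le\nabla^2\Phi(\xi+h)[h',h']\le11q\,\|h'\|_\xi^2 .$$

Proof. The new matrix lies between $(1-\rho)M$ and $(1+\rho)M$. By Lemma 2.1, each slack changes by a factor within $1\pm1.02\rho$. Since $G=\sum_j\|a_j\|_M^{2q-2}s_j^{-2q}a_ja_j^T$, the eigenvalues of $MG$, which are those of $\hat G$, change by a factor within $e^{\pm3.1q\rho}=e^{\pm0.031}$. So $\xi+h$ is regular. Now apply Lemma 2.1 at $\xi+h$, and note that the two local norms differ by a factor within $1\pm\rho$. □

Thus the local norm approximates the Hessian within a factor $O(q)$. The corresponding damped Newton-type step is
$$x^+=x-\gamma Mg,\qquad M^+=M+\gamma(M-MGM). \tag{2.2}$$
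From now on, a *step* means one application of (2.2).

**Lemma 2.3** *If $\lambda(\xi)\le1/25$, then $\lambda(\xi^+)\le(1-\gamma/20)\lambda(\xi)$. If $\lambda(\xi)\le2\delta$, there is a center $\bar\xi=(\bar x,\bar M)$ with*
$$0.95M\preceq\bar M\preceq1.05M,\qquad\|x-\bar x\|_{\bar M^{-1}}\le0.05 .$$

Proof. In coordinates in which $\|\cdot\|_\xi$ is Euclidean, the step is $-\gamma\nabla\Phi(\xi)$, and its length is $\gamma\lambda<\rho$. Hence
$$\nabla\Phi(\xi^+)=(I-\gamma\mathcal H)\nabla\Phi(\xi),$$
where $\mathcal H$ is the average Hessian on the segment. By Lemma 2.2 the right side has norm at most $(1-\gamma/11)\lambda$. Passing to the dual norm at $\xi^+$ costs a factor of at most $1+\gamma\lambda$, and $(1-\gamma/11)(1+\gamma/25)\le1-\gamma/20$.

If the step is repeated indefinitely, the local lengths of the steps sum to at most $20\lambda\le0.04$. The iterates therefore converge, and the limit satisfies the displayed bounds. The slacks stay bounded away from zero because $\|v_j\|\le1.02$. So the limit is a pair, and it has $\lambda=0$. □

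For a center $\bar\xi$ and any pair $\xi'=(x',M')$, define $R(\bar\xi,\xi')\ge0$ by
$$R(\bar\xi,\xi')^2=\|x'-\bar x\|_{\bar M^{-1}}^2+\|\log(\bar M^{-1/2}M'\bar M^{-1/2})\|_F^2 .$$

**Lemma 2.4** *Let $\bar\xi$ be a center.*

*(i) It is the unique minimizer of $\Phi$. If $R=R(\bar\xi,\xi')\ge\rho/2$, then $\Phi(\xi')-\Phi(\bar\xi)\ge\rho R/176$.*

*(ii) Its slacks satisfy $\|a_j\|_{\bar M}\le\bar s_j$ for all $j$.*

*(iii) Every feasible $x'$ satisfies $b^T(\bar x-x')\le2n$. If also $b^T(x'-\bar x)\le2n$, then $\|x'-\bar x\|_{\bar M^{-1}}\le16n$.*

Proof. (i) Join $\bar\xi$ to $\xi'$ by the curve
$$(\bar x+\tau d,\ \bar M^{1/2}e^{\tau X}\bar M^{1/2}),\qquad 0\le\tau\le R,$$
where $\|d\|_{\bar M^{-1}}^2+\|X\|_F^2=1$. Along it, $\log\det M$ is linear in $\tau$, while $\log(a_j^TMa_j)$ and $-\log s_j$ are convex. So $\Phi$ is a convex function of $\tau$. For $\tau\le\rho/2$, the point on the curve is $\bar\xi+h$ with $\tau/2\le\|h\|_{\bar\xi}\le\rho$. By Lemma 2.2, its potential exceeds $\Phi(\bar\xi)$ by at least $\tau^2/88$. Convexity now gives both statements.

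(ii) This follows from $\hat G=I$, which also gives $\sum_jw_j=n$.

(iii) Let $\hat d=\bar M^{-1/2}(x'-\bar x)$ and $r_j=v_j^T\hat d\le1$. The equation $g=0$ gives
$$b^T(\bar x-x')=2\sum_jw_jr_j\le2n .$$
Under the additional hypothesis, $\sum_jw_j|r_j|\le\sum_jw_j(2-r_j)\le3n$. Hence $\frac3{16}\|\hat d\|^2\le\sum_jw_jr_j^2\le3n\|\hat d\|$. □

By (2.1), $\lambda$ depends only on $M^{1/2}b$ and the vectors $v_j$. The next lemma lets us modify the inequalities themselves.

**Lemma 2.5** *For $j$ in a set $J$, let $\|v_j\|\le1.02$ and replace $v_j$ by $v_j'$, where $\|v_j'-v_j\|\le\zeta\|v_j\|$ and $\zeta\le1/(4q)$. Then $\lambda$ changes by at most $11q\zeta\sum_{j\in J}w_j$.*

Proof. The derivatives of the maps $v\mapsto\|v\|^{2q-2}vv^T$ and $v\mapsto2\|v\|^{2q}v$ have norms at most $2q\|v\|^{2q-1}$ and $2(2q+1)\|v\|^{2q}$. Integrate along the segment from $v_j$ to $v'_j$, and use $(1+\zeta)^{2q}\le1.65$. □

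The algorithm can now be stated. Let $\Phi_k$ be the potential, with $b=0$, of all the inequalities defining $\Omega^k$. Let $e$ be the vector of ones.

**The multiple-cut algorithm:**

- **Step 0:** Set $\xi^0=(y^0,M^0)=(e/2,\ 2^{-1/q}I/4)$, the center for $\Phi_0$. Set $k=1$.
- **Step 1:** Report $y^{k-1}$. If no further batch arrives, stop. Otherwise append all the cuts of $J_k$.
- **Step 2:** Starting from $\xi^{k-1}$, compute an approximate center $\xi^k=(y^k,M^k)$ for $\Phi_k$. Increase $k$ by one and go to Step 1. □

Step 2 is described in Section 4, where we prove that it always succeeds.

## 3 Bound on the total number of rounds

Put $P_k=\inf\Phi_k$ and $\Delta_k=P_k-P_{k-1}$. The range of this potential does not grow with the number of cuts.

**Lemma 3.1** *We have $\Delta_k\ge0$ for all $k$, and $\sum_{k=1}^K\Delta_k\le2m\log(1/\epsilon)$.*

Proof. A new cut adds a nonnegative term to the potential and shrinks its domain, so $\Delta_k\ge0$. Also $P_0=\Phi_0(\xi^0)\ge m\log4$. At the center of the $\epsilon$-ball, with $M=\epsilon^2I/2$, every $w_j$ is at most $2^{-q}\le1/(2N)$. Thus $P_K\le m\log(2/\epsilon^2)+1/8$. □

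Let $\bar\xi^k=(\bar y^k,\bar M^k)$ be the exact center, which exists by Lemma 2.3 once round $k$ is complete. Put $R_k=R(\bar\xi^{k-1},\bar\xi^k)$. Since $\Phi_{k-1}(\bar\xi^k)\le P_k$, Lemma 2.4(i) gives
$$\Delta_k\ge\rho R_k/176\quad\text{whenever }R_k\ge\rho/2. \tag{3.1}$$
The definition of $R_k$ gives
$$\bar M^k\succeq e^{-R_k}\bar M^{k-1}. \tag{3.2}$$

**Theorem 3.1** *If every batch $J_k$ contains a cut with $a_j^Ty^{k-1}\ge c_j$, then $K=O(m\log N\log(1/\epsilon))$.*

Proof. For such a cut, (3.2) and Lemmas 2.4(ii) and 2.3 give
$$e^{-R_k/2}\|a_j\|_{\bar M^{k-1}}\le c_j-a_j^T\bar y^k\le a_j^T(y^{k-1}-\bar y^k)\le(0.05+R_k)\|a_j\|_{\bar M^{k-1}} .$$
Hence $R_k\ge1/2$, and $\Delta_k\ge\rho/352$ by (3.1). Now apply Lemma 3.1. □

In particular, suppose that a separation oracle returns at most $\eta$ cuts per call and that $\epsilon$ is known. Then one may take $N=O((m\eta\log(1/\epsilon))^2)$.

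## 4 Bound on the total number of Newton-type steps

We now describe Step 2. Fix a round $k$, write $J=J_k$, and scale the new cuts so that $\|a_j\|_{M^{k-1}}=1$. Introduce one more variable, so that $x=(y,\theta)$ and $n=m+1$. The *lifted system* consists of the old inequalities together with
$$a_j^Ty-\theta\le c_j,\qquad j\in J\cup\{0\},$$
where $a_0=0$ and $c_0=0$. The index $0$ thus stands for $\theta\ge0$.

Let $\hat\Phi_t$ be the potential of this system with linear term $b^Tx=t\theta$, where $t>0$. We denote the diagonal blocks of a lifted matrix by $M_{yy}$ and $M_{\theta\theta}$, and the last unit vector by $e_\theta$. Put
$$\theta_0=17m+\frac{16q}\delta,\qquad\kappa=\frac{\delta\gamma}{20},\qquad\zeta=\frac{\delta}{40qn}.$$

**The procedure for Step 2:**

- **(a) Lift.** For $j\in J\cup\{0\}$ let $\sigma_j=\theta_0+c_j-a_j^Ty^{k-1}$, and set
$$\mu=\Big(\sum_j\sigma_j^{-2q}\Big)^{-1/q},\qquad t=t_0=2\mu^q\sum_j\sigma_j^{-2q-1}.$$
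Start from $x=(y^{k-1},\theta_0)$ and $M=\mathrm{diag}(M^{k-1},\mu)$. Take steps on $\hat\Phi_{t_0}$ until $\lambda\le\delta$.
- **(b) Follow.** While $\theta>\zeta\|a_j\|_{M_{yy}}$ for some $j\in J$, increase $t$ by $\kappa/\sqrt{M_{\theta\theta}}$ and take one step on $\hat\Phi_t$.
- **(c) Project.** Starting from $(y,M_{yy})$, take steps on $\Phi_k$ until $\lambda\le\delta$. The result is $\xi^k$. □

**Lemma 4.1** *Part (a) starts from a pair with $\lambda\le2\delta$, and $t_0\ge2/(N\theta_0)$. Part (b) maintains $\lambda\le\delta$ after each step. If it ends, part (c) starts from a pair with $\lambda\le3\delta$. Consequently, (a) and (c) take $O(q)$ steps.*

Proof. (a) Take any $y'\in\Omega^k\subset\Omega^{k-1}$. By Lemmas 2.3 and 2.4(iii), $y^{k-1}-y'$ has norm at most $17m$ with respect to $(M^{k-1})^{-1}$. Hence $a_j^Ty^{k-1}-c_j\le17m$, and so $\sigma_j\ge16q/\delta$. Since $N^{1/q}\le2$, we obtain $\mu^{-1/2}\le\delta/(11q)$.

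Suppose first that, for $j\in J\cup\{0\}$, the vector $v_j$ is replaced by $-(\sqrt\mu/\sigma_j)e_\theta$. The weights of these vectors sum to one. By the choice of $t_0$, the last component of $g$ vanishes. So $\lambda$ equals its value for $\Phi_{k-1}$ at $\xi^{k-1}$, which is at most $\delta$. The true vectors differ from these by a relative amount of at most $\mu^{-1/2}$. Lemma 2.5 gives $\lambda\le2\delta$.

The smallest $\sigma_j$ is at most $\theta_0$, and its weight $\mu^q\sigma_j^{-2q}$ is at least $1/N$. This proves the bound on $t_0$.

(b) Increasing $t$ raises $\lambda$ by at most $\kappa$. By Lemma 2.3, the step then brings it to at most $(1-\gamma/20)(\delta+\kappa)\le\delta$.

(c) Lemma 2.1, applied to the inequality $\theta\ge0$, gives $\|e_\theta\|_M\le1.02\theta$. Let $j\in J$, and let $s_j$ be its lifted slack. When (b) ends, the stopping test and $\|v_j\|\le1.02$ give
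$$\|e_\theta\|_M\le1.03\zeta\|(a_j,-1)\|_M,\qquad\theta\le1.03\zeta s_j .$$
Delete the term $-\theta$ from every cut of $J$. The slacks remain positive, and each $v_j$ changes by a relative amount of at most $3\zeta$. By Lemma 2.5, the resulting system has $\lambda\le2\delta$.

For this system, $G=\mathrm{diag}(G_y,G_\theta)$ and $g=(g_y,g_\theta)$, where $G_y$ and $g_y$ are the quantities belonging to $\Phi_k$ at $(y,M_{yy})$. The matrices $\hat G$ and $G^{1/2}MG^{1/2}$ have the same eigenvalues. Passing to the leading block of the latter,
$$\|G_y^{1/2}M_{yy}G_y^{1/2}-I\|_F\le\|\hat G-I\|_F .$$
In addition,
$$\|g_y\|_{M_{yy}}^2\le(1+2\delta)\,g_y^TG_y^{-1}g_y\le(1+2\delta)\,g^TG^{-1}g\le\frac{1+2\delta}{1-2\delta}\|g\|_M^2 .$$
Hence $\lambda\le3\delta$ for $\Phi_k$. The final assertion follows from Lemma 2.3. □

Let $\Psi(t)=\inf\hat\Phi_t$. This function is concave, being an infimum of affine functions of $t$. Apart from a term $2\log t$, it is confined by the old and the new potential.

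**Lemma 4.2** *For every $t>0$,*
$$P_{k-1}\le\Psi(t)-2\log t\le P_k+3 .$$

Proof. For the lower bound, discard the terms of $J$ and use $\det M\le M_{\theta\theta}\det M_{yy}$. Since $u^q/q\ge\log u$ and $u\ge2\log u$ for $u>0$,
$$\hat\Phi_t\ge P_{k-1}+t\theta-\log M_{\theta\theta}+\frac1q\Big(\frac{M_{\theta\theta}}{\theta^2}\Big)^q\ge P_{k-1}+t\theta-2\log\theta\ge P_{k-1}+2\log t .$$

For the upper bound, take any pair $(y,M)$ for $\Phi_k$. Lift it with $\theta=1/t$ and the matrix $\mathrm{diag}(M,1/(4t^2))$. For $j\in J$, the lifted vector has norm at most
$$\frac{\|a_j\|_M+1/(2t)}{s_j+1/t}\le\max\{\|v_j\|,1/2\},$$
and for $j=0$ it has norm $1/2$. So the potential increases by at most $1+\log(4t^2)+N4^{-q}/q\le2\log t+3$. □

The next lemma bounds the range of $t$. Let $\omega$ be the minimum of $1$ and the numbers
$$\max_{\Omega^k}a_j^Ty-\min_{\Omega^k}a_j^Ty,\qquad j\in J.$$

**Lemma 4.3** *Part (b) ends whenever $t\ge t^*:=100n^2/(\zeta\omega)$. Moreover, $\omega\ge\epsilon/\sqrt m$.*

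Proof. Let $(\bar y,\bar\theta,\bar M)$ be the center for the current $t$. The points of $\Omega^k\times\{0\}$ are feasible for the lifted system. Lemma 2.4(iii) therefore gives $\bar\theta\le2n/t$ and $\omega\le32n\|a_j\|_{\bar M_{yy}}$ for $j\in J$. By Lemmas 2.3 and 2.4(ii), the current pair has
$$\theta\le1.05\bar\theta\le3n/t,\qquad\|a_j\|_{M_{yy}}\ge\omega/(33n).$$
This proves the first claim.

Lemma 2.1, applied to the bounds of the cube, gives $M^{k-1}\preceq mI$. Hence $\|a_j\|\ge1/\sqrt m$, and the $\epsilon$-ball gives the second claim. □

We come to the central estimate. Put $\ell_k=\max\{1,\log(t^*/t_0)\}$.

**Lemma 4.4** *Round $k$ ends after $O\big(q^{3/2}\sqrt{\ell_k(\Delta_k+\ell_k)}\big)$ steps. Moreover, $\ell_k=O(L)$ and $\ell_k=O(q(1+\Delta_k))$.*

Proof. Suppose that part (b) generates $t_0<t_1<\dots<t_p$, where $p\ge1$. Lemma 4.3 gives $t_{p-1}<t^*$.

Let $(x,M)$ be the pair at $t_i$, for some $i<p$. It has $\lambda\le2\delta$ for every $t\in[t_i,t_{i+1}]$. Hence each such $t$ has a center $\bar\xi(t)$ with $\bar M\succeq0.95M$. The Hessian $\mathcal H$ at this center is positive definite. By the implicit function theorem and Lemma 2.4(i), $\Psi$ is smooth near $t$, with $\Psi'(t)=\bar\theta>0$. Writing $\mathbf e=(e_\theta,0)$, Lemma 2.1 gives
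$$-\Psi''(t)=\langle\mathbf e,\mathcal H^{-1}\mathbf e\rangle\ge\frac{\bar M_{\theta\theta}}{10q}\ge\frac{M_{\theta\theta}}{11q}.$$
Thus each interval $[t_i,t_{i+1}]$ contributes at least $\kappa/\sqrt{11q}$ to $\int\sqrt{-\Psi''}\,dt$. By the Cauchy–Schwarz inequality,
$$\frac{(p-1)\kappa}{\sqrt{11q}}\le\int_{t_0}^{t_{p-1}}\sqrt{-\Psi''}\,dt\le\Big(\ell_k\int_{t_0}^{t_{p-1}}-t\Psi''(t)\,dt\Big)^{1/2}. \tag{4.1}$$

Integration by parts bounds the last integral by $\Psi(t_{p-1})-\Psi(t_0)+t_0\Psi'(t_0)$. Lemma 4.2 and concavity give
$$\Psi(t_{p-1})-\Psi(t_0)\le\Delta_k+2\ell_k+3,$$
$$t_0\Psi'(t_0)\le2\big(\Psi(t_0)-\Psi(t_0/2)\big)\le2\Delta_k+9 .$$
Substitute these in (4.1), and recall that $1/\kappa=O(q)$. We get $p=O\big(q^{3/2}\sqrt{\ell_k(\Delta_k+\ell_k)}\big)$. In particular (b) ends, and Lemma 4.1 accounts for the remaining steps.

Lemma 4.1 and the definition of $t^*$ give $\ell_k=O(q+\log(1/\omega))$. This is $O(L)$ by Lemma 4.3. For the other bound, note that the ellipsoid with center $\bar y^k$ and matrix $\bar M^k$ lies in $\Omega^k$, by Lemma 2.4(ii). Its width along $a_j$, for $j\in J$, is
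$$2\|a_j\|_{\bar M^k}\ge2e^{-R_k/2}\|a_j\|_{\bar M^{k-1}}\ge e^{-R_k/2}.$$
So $\log(1/\omega)\le R_k/2$, and $R_k=O(1+q\Delta_k)$ by (3.1). □

Our main result follows by summing over the rounds.

**Theorem 4.1** *Let the batches be arbitrary and possibly adaptive. Suppose that there are fewer than $N$ inequalities in all and that $\Omega^K$ contains a ball of radius $\epsilon$. In exact arithmetic, the multiple-cut algorithm reports an interior point of every $\Omega^k$. Its total number of steps is bounded by both*
$$O\big(\sqrt{K(m+K)}\;L\log^{3/2}N\big)\qquad\text{and}\qquad O\big((m\log(1/\epsilon)+K)\log^{5/2}N\big).$$
*In particular, for $K\le m$ it takes $O(\sqrt{mK}\,L\log^{3/2}N)$ steps.*

Proof. By Lemma 3.1 and the Cauchy–Schwarz inequality,
$$\sum_{k=1}^K\sqrt{L(\Delta_k+L)}\le\sqrt{KL\,(2mL+KL)} .$$
Together with Lemma 4.4, this gives the first bound. The other estimate of $\ell_k$ shows that round $k$ takes $O(q^{5/2}(1+\Delta_k))$ steps. Summing gives the second bound. □

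With a separation oracle, Theorem 3.1 turns the second bound into $\tilde O(m\log(1/\epsilon))$. Thus keeping every cut never costs more than a polylogarithmic factor over Vaidya's step count. It saves a factor of about $\sqrt{m/K}$ whenever the batches bring the number of calls down to $K<m$.

The saving extends to approximate optimization.

**Corollary 4.1** *In the setting of Theorem 4.1, let $\epsilon$ be known, $K\le m$, and $1/K\le\tau<1$. Let $f$ be a linear function whose range on the cube has length at most one. Then points $y^k\in\Omega^k$ with $f(y^k)\le\min_{\Omega^k}f+\tau$ can be maintained in $O(\sqrt{mK/\tau}\,L\log^{3/2}N)$ steps in total.*

Proof. Assume that $f$ is not constant. Run the algorithm with the extra cut $f(y)\le z$, starting with $z=\min_{\Omega^0}f$. Abandon the run if it exceeds the bound of Theorem 4.1 for radius $\epsilon\tau/2$ and its current number of rounds, or if a conclusion of Lemma 4.1 fails. Then increase $z$ by $\tau/2$, and restart with all cuts received so far as one batch.

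If $z\ge\min_{\Omega^k}f+\tau/2$, contracting the $\epsilon$-ball toward a minimizer gives a feasible ball of radius $\epsilon\tau/2$. The run is then not abandoned in round $k$. Hence $z<\min_{\Omega^k}f+\tau$ throughout. There are $O(1/\tau)$ runs, and their numbers of rounds $K_i\le m$ sum to $O(K)$. Finally, $\sum_i\sqrt{mK_i}=O(\sqrt{mK/\tau})$. □

No such saving is possible for re-optimization to high accuracy. Take $K$ unrelated systems, scaled so that $|a_j^Ty-c_j|\le1/2$ on the cube. Let batch $k$ impose $z\ge k+a_j^Ty-c_j$ for the rows of the $k$th system. Each batch makes the earlier ones redundant, so minimizing $z$ after each batch solves all $K$ systems.

We close the section with a remark on precision. Apply Lemma 2.4(iii) to $\Omega^k$, or to $\Omega^k\times[0,2n/t]$ in the lifted system. With the bounds above on $t$ and $\theta$, it shows that all iterates satisfy $e^{-O(L)}I\preceq M\preceq e^{O(L)}I$. By Lemma 2.2, rounding an iterate to $O(L)$ binary places then changes $\lambda$ by less than $\kappa/4$. Halving the increments of $t$ absorbs this error. The algorithm can therefore be run with memory polynomial in $m$ and $L$, and with $O(1)$ passes over the inequalities per step.

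## 5 Lower bound on the total number of passes

In this section an algorithm has limited memory and sees the inequalities only in *passes*. A pass presents all inequalities received so far, in their order of arrival. Each round consists of at least one pass, followed by the report of a point. Computation and random bits are free. The notation is independent of Sections 2–4.

We use the pointer chasing problem of Nisan and Wigderson [12]. Alice holds $f_A:[W]\to[W]$ and Bob holds $f_B:[W]\to[W]$, where $[W]=\{1,\dots,W\}$. Put $u_0=1$ and $u_t=f_t(u_{t-1})$, where $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$.

**Lemma 5.1** *(Mao, Yang and Zhang [9, Theorem 1.2]) Suppose that a deterministic protocol with $p-1$ messages, in which Alice speaks first, computes the parity of $u_p$ with probability at least $2/3$ for uniformly random $f_A,f_B$. Then it exchanges $\Omega(W/p)$ bits.*

Each batch will encode one such problem.

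**Lemma 5.2** *Let $H,D,W$ be positive integers. Let $B$ and $Q$ be primes with $B^{D+1}\ge W^H$ and $Q\ge2HBD^H$, and put $T=B^H$. There is a system of at most $TW^H+1$ linear inequalities, in at most $3T^2Q^2$ variables, with the following properties.*

1. *Each inequality is determined by $f_A$ alone or by $f_B$ alone.*
2. *The solution set contains a ball of radius $1/(16TQ)$ whose center has coordinates in $[-1,1]$.*
3. *One fixed variable $z$ has the sign $(-1)^{u_{T-1}}$ in every solution.*

Proof. *The variables.* Take a complete $B$-ary tree of depth $H$, with leaves $0,\dots,T-1$ from left to right. Attach to each leaf $Q$ further children, called its *tips*.

A *guess* at a node of depth $i\le H$ is a word in $[W]^i$. The *true guess* is $(u_{t_1},\dots,u_{t_i})$, where $t_l$ is the first leaf below the node's ancestor of depth $l$. A node counts as its own ancestor. Every other guess is *false*.

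Assign to the words $\pi$ of each length $i\le H$ distinct polynomials $\chi_\pi$ of degree at most $D$. They are taken over $\mathbb F_B$ if $i<H$, and over $\mathbb F_Q$ if $i=H$. Label the children of each node by the elements of the corresponding field. If a node $v$ of depth $i\ge1$ is reached through the labels $b_0,\dots,b_{i-1}$, its *cell* under $\pi$ is
$$\big(\chi_{\pi|0}(b_0),\ \chi_{\pi|1}(b_1),\ \dots,\ \chi_{\pi|(i-1)}(b_{i-1})\big),$$
where $\pi|l$ is the prefix of length $l$.

There is one variable for each nonroot node and each possible cell, and one more variable $z$. This makes at most $3T^2Q^2$ variables. Write $x[v,\pi]$ for the variable of $v$ and its cell under $\pi$.

The *true cell* of $v$ is its cell under the true guess at its parent. We say that $\pi$ *hits* $v$ if it produces the true cell. Two facts are immediate, the second because distinct polynomials agree in at most $D$ points:

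- If $\pi$ does not hit $v$, it hits no descendant of $v$.
- If $v$ has depth $i$ and $\pi|i$ is false at $v$, then $\pi$ hits at most $D$ children of $v$.

*The inequalities.* For a leaf $t$, let $F(t)$ consist of $t$ and all right siblings of its ancestors. For $\pi\in[W]^H$, define
$$\phi_{t,\pi}=\sum_{v\text{ a tip of }t}x[v,\pi]+\sum_{v\in F(t)}x[v,\pi].$$
Suppose that the ancestors of $t$ and $t+1$ first differ at depth $i$. The *successor* of $\pi$ is
$$\pi'=(\pi_1,\dots,\pi_{i-1},w,\dots,w),\qquad w=f_{t+1}(\pi_H).$$
The successor of the true guess at $t$ is the true guess at $t+1$. Consider the inequalities
$$\phi_{0,(1,\dots,1)}\ge1,\qquad\phi_{t+1,\pi'}\ge\phi_{t,\pi},\qquad(-1)^{\pi_H}z\ge2\phi_{T-1,\pi}-1, \tag{5.1}$$
for all $t<T-1$ and all $\pi\in[W]^H$. Our system is (5.1) with each inequality relaxed by $1/(4T)$.

Property 1 is clear. Summing along the true guesses gives $\phi_{T-1,\pi}\ge3/4$ for the true $\pi$, and property 3 follows. The absolute values of the coefficients of each inequality sum to at most $4Q$. For property 2, it therefore suffices to solve (5.1) with coordinates in $[-1,1]$.

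*A solution.* For a node $v$ of depth $i\in\{1,\dots,H\}$, put $\beta(v)=2D^{H-i+1}/Q$. For a set $F$ of such nodes, let $S(F,\pi)$ be the sum of $\beta(v)$ over the nodes of $F$ that $\pi$ hits. Then
$$S(F(t),\pi)\le 2HBD^H/Q\le1 .$$
Give the true cell of such a node $v$ the value $-\beta(v)$. Give the true cell of each tip of $t$ the value $(1+S(F(t),\pi^*))/Q\le2/Q$, where $\pi^*$ is the true guess at $t$. Give all other cells the value zero, and put $z=(-1)^{u_{T-1}}$.

For the true guess, $\phi_{t,\pi^*}=1$. For a false guess $\pi$, the tips contribute at most $2D/Q=\beta(t)$, and they contribute nothing unless $\pi$ hits $t$. Hence
$$-S(F(t),\pi)\le\phi_{t,\pi}\le-S(F(t)\setminus\{t\},\pi)\le0. \tag{5.2}$$
This verifies all of (5.1), except for the middle inequalities in which both $\pi$ and $\pi'$ are false.

In that case, let $i$ be the depth used to define $\pi'$. The nodes of $F(t)\setminus\{t\}$ have depth at most $i$, so $\pi$ and $\pi'$ hit the same ones. The set $F(t+1)$ arises from $F(t)\setminus\{t\}$ by repeatedly replacing the node above leaf $t+1$ by its children, at depths $i,\dots,H-1$.

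Both $\pi'$ and the true guess at $t+1$ are constant from position $i$ on. So $\pi'|i$ is already false, and so are all longer prefixes. By the two facts above, a node that is not hit has no children that are hit, and a replaced node has at most $D$ children that are hit. The $\beta$-value of each child is smaller by the factor $D$. Thus no replacement increases $S(\cdot,\pi')$, and
$$S(F(t+1),\pi')\le S(F(t)\setminus\{t\},\pi).$$
Now (5.2) gives $\phi_{t+1,\pi'}\ge\phi_{t,\pi}$. □

**Theorem 5.1** *Fix $\alpha\ge1$ and $0<\nu<1$. There is a constant $C$ such that the following holds for all sufficiently large $m$ and all $1\le K\le m$. Consider inputs with $K$ batches, fewer than $m^C$ inequalities, and $\epsilon=1/(64m)$. Suppose that a randomized algorithm with $m^\alpha$ bits of memory reports, on every such input, feasible points in all rounds with probability at least $9/10$. Then on some such input its expected total number of passes is at least $m^{-\nu}\sqrt{mK}$.*

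Proof. Let $n=\lfloor m/K\rfloor$. If $n<m^\nu$, the bound is at most $K$ and there is nothing to prove.

Otherwise, choose the parameters as follows:

- $W=\lceil m^{\alpha+3}\rceil$ and $H_0=\lceil5/\nu\rceil$;
- a prime $B\in[m^{\nu/5},2m^{\nu/5}]$;
- a constant $D$ with $B^{D+1}\ge W^{H_0}$;
- a prime $Q\in[2H_0BD^{H_0},4H_0BD^{H_0}]$;
- the largest $H$ with $3B^{2H}Q^2\le n$.

Since $Q=O(B)$, we have $1\le H\le H_0$ for large $m$, and
$$T=B^H\ge\frac{\sqrt{n/3}}{BQ}=\Omega\big(\sqrt n\,m^{-2\nu/5}\big).$$

Reserve $K$ disjoint blocks of $n$ coordinates. Batch $k$ is the system of Lemma 5.2 on block $k$, for independent uniformly random functions, under the substitution $y=(x+2e)/4$. Alice's inequalities are listed before Bob's. There are $m^{O(1)}$ inequalities in all, and $\Omega^K$ contains a ball of radius $1/(64TQ)\ge1/(64m)$.

Let $\Pi$ be the expected total number of passes on this random input. Some round $k$ uses at most $\Pi/K$ passes in expectation. With probability at least $4/5$, that round is correct and uses at most $p=\lfloor10\Pi/K\rfloor$ passes.

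Alice and Bob place their own functions in block $k$. They use shared random bits for the earlier blocks and for the algorithm, so the earlier rounds need no communication. They simulate each pass of round $k$ by exchanging the memory twice, stop after at most $p$ passes, and announce the sign of $z$. After fixing the shared bits suitably, this is a deterministic protocol for the parity of $u_{T-1}$. It has success probability at least $4/5$ and uses at most $2p+1$ messages of $O(m^\alpha)$ bits.

If $2p+1\le T-2$, the protocol exchanges $O(m^{\alpha+1})=o(W/T)$ bits, contrary to Lemma 5.1. Hence
$$\Pi\ge\frac{K(T-3)}{20}=\Omega\big(\sqrt{mK}\,m^{-2\nu/5}\big),$$
which exceeds $m^{-\nu}\sqrt{mK}$ for large $m$. □

Theorems 4.1 and 5.1 determine the cost of $K\le m$ rounds, up to an arbitrarily small power of $m$, when $N$, $1/\epsilon$ and the memory are polynomial in $m$. The average number of steps per round is about $\sqrt{m/K}$. It falls from the cold-start bound of [8] at $K=1$ to a polylogarithmic number at $K=m$, comparable to the cost per cut of the single-cut methods [4, 15]. We have not shown that the factor $L$ is necessary. Theorem 5.1 also says nothing about batches small enough to be stored, such as the batches of at most $m$ cuts considered in [13, 16].

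## References

[1] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions", *Proceedings of PODS* (2019), arXiv:1903.05617.

[2] J. van den Brand, Y. P. Liu, and A. Sidford, "Dynamic maxflow via dynamic interior point methods", *Proceedings of STOC* (2023).

[3] P. Dvurechensky and Yu. Nesterov, "Global performance guarantees of second-order methods for unconstrained convex minimization", CORE Discussion Paper, Université catholique de Louvain, 2018.

[4] J.-L. Goffin, Z.-Q. Luo, and Y. Ye, "Complexity analysis of an interior cutting plane method for convex feasibility problems", *SIAM Journal on Optimization* **6** (1996) 638–652.

[5] J.-L. Goffin and J.-P. Vial, "Multiple cuts in the analytic center cutting plane method", *SIAM Journal on Optimization* **11** (2000) 266–288.

[6] J. Gondzio, "Warm start of the primal-dual method applied in the cutting-plane scheme", *Mathematical Programming* **83** (1998) 125–143.

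[7] K. Harish, "Warm-start interior-point methods for online second-order cone programming", arXiv:2607.24778, 2026.

[8] Y. T. Lee and A. Sidford, "Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves", arXiv:1910.08033, 2019.

[9] X. Mao, G. Yang, and J. Zhang, "Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing", arXiv:2411.10996, 2024.

[10] J. E. Mitchell and M. J. Todd, "Solving combinatorial optimization problems using Karmarkar's algorithm", *Mathematical Programming* **56** (1992) 245–284.

[11] Yu. Nesterov and A. Nemirovski, "Primal central paths and Riemannian distances for convex sets", *Foundations of Computational Mathematics* **8** (2008) 533–560.

[12] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited", *SIAM Journal on Computing* **22** (1993) 211–219.

[13] S. Ramaswamy and J. E. Mitchell, "On updating the analytic center after the addition of multiple cuts", technical report, Rensselaer Polytechnic Institute, 1994.

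[14] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, "The method of inscribed ellipsoids", *Soviet Mathematics Doklady* **37** (1988) 226–230.

[15] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets", *Mathematical Programming* **73** (1996) 291–341.

[16] Y. Ye, "Complexity analysis of the analytic center cutting plane method that uses multiple cuts", *Mathematical Programming* **78** (1997) 85–104.

[17] E. A. Yıldırım and S. J. Wright, "Warm-start strategies in interior-point methods for linear programming", *SIAM Journal on Optimization* **12** (2002) 782–810.
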